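# The Graphical Lasso in Subcubic Time, at Any Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the graphical lasso with $p$ variables and regularization parameter $\rho$ can be solved to accuracy $\varepsilon$ in $\widetilde O(p^{\omega+1/2}/\rho)$ arithmetic operations, for every input correlation matrix. Here $\omega<2.372$ is an exponent of matrix multiplication, and the dependence on $1/\varepsilon$ is polylogarithmic. A second method uses no fast matrix multiplication and takes $\widetilde O(p^3/\rho^2)$ operations. Both methods are randomized. Neither bound depends on the condition number of the solution, which can be of order $p^2$ at fixed $\rho$. The results extend to maximum-determinant completion with arbitrary interval constraints.

**Keywords:** graph learning, composite minimization, proximal-Newton method, diagonal metric, fast matrix multiplication.

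## 1. Introduction

The graphical lasso is a standard estimator of Gaussian Markov random fields (Yuan and Lin, 2007; Banerjee et al., 2008; Friedman et al., 2008). Given a $p\times p$ correlation matrix $S$ and $\rho\in(0,1]$, it solves

$$\min_{\Theta\succ0}\ \{-\ln\det\Theta+\operatorname{tr}(S\Theta)+\rho\|\Theta\|_1\},\qquad \|\Theta\|_1:=\sum_{i,j}|\Theta_{ij}|.\tag{1}$$

This problem is the leading application of the composite self-concordant framework of Tran-Dinh, Kyrillidis and Cevher (2015). Their theory bounds the number of proximal-Newton steps without any condition number.

Each step, however, is a lasso in about $p^2/2$ unknowns. In their Section 4.1.1, these authors treat the number of inner iterations as independent of $p$, and conclude that the method scales like matrix multiplication. The standard guarantee for their inner solver is proportional to the condition number of the iterate, which can be of order $p^2$. To our knowledge, all published worst-case bounds with polylogarithmic dependence on the accuracy are at least of order $p^4$, even at fixed $\rho$.

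**Table 1.** Operation counts for (1), up to logarithms. Here $c$ bounds the condition number of the iterates.

| Method | Bound | Worst-case value at fixed $\rho$ |
|---|---|---|
| Proximal gradient (Guillot et al., 2012) | $p^\omega c^2$ | at least $p^{\omega+4}$ |
| Proximal Newton (Tran-Dinh et al., 2015) | $p^\omega c$ per Newton step | at least $p^{\omega+2}$ |
| Interior point (Vandenberghe et al., 1998) | $p^{2\omega}$ per dense factorization | at least $p^{2\omega}$ |
| Theorem 8, classical arithmetic | $p^3/\rho^2$ | $p^3$ |
| Theorem 5 | $p^{\omega+1/2}/\rho$ | at most $p^{2.872}$ |

This leads to the question of the paper: *can every instance of (1) be solved to high accuracy at roughly the cost of one classical Cholesky factorization?* For fixed $\rho$ we prove that it can, up to logarithmic factors. With fast matrix multiplication the cost is polynomially smaller.

We work with the more general problem

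$$F^*:=\min_{\Theta\succ0}\Big\{F(\Theta):=-\ln\det\Theta+\operatorname{tr}\Theta+g(\Theta)\Big\},\qquad g(\Theta):=\sum_{i\ne j}g_{ij}(\Theta_{ij}).\tag{2}$$

Here $g_{ij}(t):=\sup\{wt: w\in\mathcal K_{ij}\}$, and $\mathcal K_{ij}=\mathcal K_{ji}$ is a nonempty closed interval, possibly unbounded (cf. Lauritzen and Zwiernik, 2022). The dual problem maximizes $\det W$ subject to $W_{ii}=1$ and $W_{ij}\in\mathcal K_{ij}$. Our only parameter is a bound $\chi$ on $\|\Theta^*\|_1/p$, the average $\ell_1$-norm of a row of the solution.

### 1.1 Why use $\chi$ instead of the condition number?

For (1) we may always take $\chi=2/\rho$ (Section 4.1). The condition number has no such dimension-free bound.

**A graph with one hub.** Let $\rho\le1/4$, and set $S_{1j}=2\rho$ and $S_{jk}=4\rho^2$ for distinct $j,k>1$. Define $W$ by $W_{ii}=1+\rho$, $W_{1j}=\rho$ and $W_{jk}=\rho^2/(1+\rho)$. Its inverse is supported on a star and is negative on the edges. Hence $W-S\in\rho\,\partial\|W^{-1}\|_1$, so $W^{-1}$ solves (1). Both $W$ and $W^{-1}$ have an eigenvalue of size $\Omega(\rho^2p)$. The condition number is therefore $\Omega(\rho^4p^2)$.

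### 1.2 Related work

Smoothing and accelerated dual methods need $O(1/\varepsilon)$ or $O(1/\sqrt\varepsilon)$ iterations for (1) (d'Aspremont et al., 2008; Lu, 2009). Guillot et al. (2012) prove a linear rate in terms of eigenvalue bounds. QUIC (Hsieh et al., 2011) solves the Newton subproblems by coordinate descent and has a local superlinear rate. Recent analyses of coordinate methods also rely on eigenvalue or curvature bounds along the iterates (Bond et al., 2026; Lauga, 2026).

We borrow several ideas.

- The row update of Lemma 1 is that of Mazumder and Agarwal (2011) and Mazumder and Hastie (2012).
- Continuation in the $\ell_1$ weight is standard (e.g., Xiao and Zhang, 2013).
- Our count of $\widetilde O(\sqrt p)$ Newton steps is of the usual path-following type (cf. Tran-Dinh et al., 2022; Dvurechensky and Nesterov, 2024). We claim no novelty for it.
- Random coordinate and block methods are known to depend on diagonal entries rather than top eigenvalues (Nesterov, 2012; Richtárik and Takáč, 2016).
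- Our greedy rule is the GS-$q$ rule studied by Nutini et al. (2015).
- Dereziński and Sidford (2025) combine recursion and fast matrix multiplication for linear systems with outlying eigenvalues.

### 1.3 Our contributions

1. We show that a bound on $\|\Theta\|_1$ yields a diagonal metric in which the Hessian is well conditioned on average.
2. We solve the nonsmooth proximal-Newton subproblem in $\widetilde O(\chi p^\omega)$ operations, whatever its condition number (Theorem 4). This gives the total bound $\widetilde O(\chi p^{\omega+1/2})$ (Theorem 5).
3. We prove a global inequality for truncated row updates (Lemma 7). It gives an $\widetilde O(\chi^2p^3)$ method built from scalar thresholding and low-rank updates (Theorem 8).
4. We show that (1) is at least as hard as multiplying $0/1$ matrices, already at fixed $\rho$ (Proposition 10).

**Paper outline.** Section 2 collects the tools. Section 3 presents the framework and the two methods. Section 4 specializes them and gives the lower bound. Section 5 concludes. The longer proofs are in the appendix.

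## 2. Preliminaries

**Notation.** We write $X_i$ for the $i$-th column of $X$, and $\|X\|_{\rm off}:=\sum_{i\ne j}|X_{ij}|$. For $A\succ0$ we set $\|X\|_A^2:=\operatorname{tr}(AXAX^T)$, which is monotone in $A$. The inverse of the current point $\Theta$ is always denoted by $W$. An $\varepsilon$-solution is a point with $F(\Theta)\le F^*+\varepsilon$. Throughout, $p\ge2$, $\varepsilon\in(0,1]$, the failure probability is $\delta\in(0,1)$, and

$$\Lambda:=\ln\frac{2\chi p}{\varepsilon\delta}.$$

The symbol $\widetilde O$ hides powers of $\Lambda$.

**Computational model.** We count exact real operations, comparisons and uniform draws from finite sets. We fix $\omega\in(2,3]$ such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Positive definite matrices can then be inverted at the same cost. Some $\omega<2.372$ is admissible (Alman et al., 2025). A recent preprint (OpenAI, 2026) gives every $\omega>9/4$.

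A scalar function is *simple* if it is closed and convex, vanishes at $0$, and is affine or $+\infty$ on each side of a single point. The sum of a simple function and a strictly convex quadratic can be minimized in $O(1)$ operations.

**Self-concordant bounds.** For $\Theta\in\operatorname{dom}F$ and symmetric $X$ with $\Theta+X\succ0$,

$$F(\Theta+X)-F(\Theta)=\Psi(X)+\mathcal B(X),\tag{3}$$

where

$$\Psi(X):=\operatorname{tr}((\mathbb I-W)X)+g(\Theta+X)-g(\Theta),\qquad \mathcal B(X):=\operatorname{tr}(WX)-\ln\det(\mathbb I+WX).$$

The function $\Psi$ is a sum of simple functions of the entries of $X$. With $\lambda:=\|X\|_W$,

$$\frac{\lambda^2}{2(1+\lambda)}\le\mathcal B(X)\le\frac{\lambda^2}{2(1-\lambda)}.\tag{4}$$

The upper bound requires $\lambda<1$, which also implies $\Theta+X\succ0$ (Nesterov, 2004, Theorems 4.1.5, 4.1.7 and 4.1.8).

Let $\phi(u):=u-1-\ln u$. Since $\ln u\le2(\sqrt u-1)$,

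$$\phi(u)\ge(\sqrt u-1)^2\ge\frac{(u-1)^2}{2(1+u)}\qquad(u>0).\tag{5}$$

**Row updates.** Put $u_i:=1/W_{ii}$ and $G^i:=W-u_iW_iW_i^T$. Then $0\preceq G^i\preceq W$ and $G^ie_i=0$. For $b\in\mathbb R^p$ with $b_i=0$, define

$$q_i(b):=b^TG^ib+\sum_{j\ne i}\psi_{ij}(b_j),\qquad \psi_{ij}(t):=2\big[g_{ij}(\Theta_{ij}+t)-g_{ij}(\Theta_{ij})-u_iW_{ij}t\big].$$

The *row update* $(i,b)$ adds $b$ to row and column $i$. It then resets $\Theta_{ii}$ so that the Schur complement at position $i$ equals $1$.

**Lemma 1.** *The updated matrix is positive definite, and $F$ decreases by exactly $\phi(u_i)-q_i(b)$. Both $\Theta$ and $W$ can be updated in $O(p^2)$ operations.*

*Proof.* Let $\Theta'$ be $\Theta$ without row and column $i$. Let $\theta$ be the off-diagonal part of column $i$, and let $s:=\Theta_{ii}-\theta^T\Theta'^{-1}\theta$. Block inversion shows that $s=u_i$, that $\Theta'^{-1}$ is the corresponding block of $G^i$, and that $\Theta'^{-1}\theta=-u_i(W_{ij})_{j\ne i}$. With $\Theta'$ fixed,

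$$F=\text{const}+s-\ln s+\theta^T\Theta'^{-1}\theta+2\sum_{j\ne i}g_{ij}(\theta_j).$$

Replacing $(s,\theta)$ by $(1,\theta+b)$ gives the stated decrease. Block inversion also gives the new $W$. ∎

## 3. A diagonal metric framework

**Assumption A.1.** *Problem (2) has a solution $\Theta^*$, and we are given $\chi$ with $\|\Theta^*\|_1\le\chi p$.*

We set $\kappa:=10\chi$. The proof of Lemma 2 shows that $\chi\ge1$.

**Continuation.** We first pass the bound on $\Theta^*$ to the iterates. Let $F_\tau:=F+\tau\|\cdot\|_{\rm off}$, which again has the form (2).

> **Algorithm 1** (*Continuation with parameter $\eta\in(0,1/2]$*)
>
> 1. Set $\Theta^0:=\mathbb I$ and $\tau_s:=(1-\eta)^s$. Let $T$ be the least integer with $\tau_T\chi p\le\varepsilon/2$.
> 2. For $s=1,\dots,T$, run a descent method on $F_{\tau_s}$ from $\Theta^{s-1}$ to obtain an $(\varepsilon/4)$-solution $\Theta^s$.

Note that $T=O(\Lambda/\eta)$. Let $V_s:=F_{\tau_s}(\Theta^{s-1})-\inf F_{\tau_s}$ be the initial gap of stage $s$.

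**Lemma 2.**

*(a) Suppose the stages before $s$ have reached their accuracy. Then $F_{\tau_s}$ has a minimizer and $V_s\le\chi p$. Moreover, every $\Theta$ with $F_{\tau_s}(\Theta)\le F_{\tau_s}(\Theta^{s-1})$ satisfies $\|\Theta\|_1\le\kappa p$.*

*(b) If all stages reach their accuracy, then $\Theta^T$ is an $\varepsilon$-solution of (2), and*

$$\sum_{s=1}^TV_s\le T(1+4\eta^2p\ln\chi).$$

When we analyze a single stage, we absorb $\tau_s|t|$ into $g_{ij}$ and write $F$ for $F_{\tau_s}$. We denote its minimizer by $\bar\Theta$ and the current gap by $V:=F(\Theta)-F(\bar\Theta)$. By Lemma 2, both $\|\Theta\|_1$ and $\|\bar\Theta\|_1$ are at most $\kappa p$.

**Diagonal correction.** While some $W_{ii}$ exceeds $2$, we apply the row update $(i,0)$. Each such update lowers $F$ by at least $\phi(1/2)>1/6$. All corrections in stage $s$ therefore cost $O(V_sp^2)$ operations.

**The diagonal metric.** After the correction, let

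$$n_i:=\lceil\|\Theta_i\|_1/\kappa\rceil,\qquad N:=\operatorname{diag}(n_i),\qquad d_i:=\kappa n_i,\qquad D:=\kappa N.$$

The matrix $D-\Theta$ is diagonally dominant, so

$$W\succeq D^{-1},\qquad W_{ii}\le2,\qquad p\le\operatorname{tr}N\le2p.\tag{6}$$

Relative to $D^{-1}\otimes D^{-1}$, the eigenvalues of the Hessian $W\otimes W$ are thus at least $1$, and their mean is at most $16\kappa^2$. The largest can still be of order $p^2$. This is why both methods below use coordinate steps.

### 3.1 A proximal-Newton method

The Newton subproblem is

$$-m^*:=\min_{X\in\mathbb R^{p\times p}}\Big\{P(X):=\tfrac12\|X\|_W^2+\Psi(X)\Big\}.\tag{7}$$

We do not impose symmetry. Since $P$ is convex and $P(X^T)=P(X)$, symmetrizing a point never increases $P$.

**A recursive subsolver.** Call $A\succ0$ *balanced* if $A\succeq\frac12\operatorname{diag}(A)$. Principal submatrices of balanced matrices are balanced. We first treat functions

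$$Q(Y)=\tfrac12\operatorname{tr}(AYBY^T)+\sum_{a,b}\psi_{ab}(Y_{ab}),\qquad Y\in\mathbb R^{n\times n},\tag{8}$$

with $A,B$ balanced and each $\psi_{ab}$ simple. Fix an integer $r\ge2$ with $r^\omega>6r^2$, and let $n$ be a power of $r$.

> **Algorithm 2** (*Recursive block descent*)
>
> If $n=1$, return the exact minimizer. Otherwise set $Y:=0$, repeat the following steps $6r^2$ times, and return $Y$.
>
> 1. Draw independent uniform index sets $\mathcal I,\mathcal J$ of size $n/r$, and compute $AYB$.
> 2. Apply Algorithm 2 to $Z\mapsto Q(Y+Z)-Q(Y)$, with $Z$ supported on $\mathcal I\times\mathcal J$.
> 3. Add the result to $Y$.

**Lemma 3.** *Algorithm 2 takes $O(n^\omega)$ operations, and its output satisfies $\mathbb E\,Q(Y)\le\frac12\min Q$.*

The matrix $W$ need not be balanced. We obtain a balanced matrix by splitting index $i$ into $n_i$ copies and adding $2\mathbb I$. By (6), this enlarges the dimension by a constant factor and distorts $W$ by a factor $O(\kappa)$. The result is the following theorem, proved in the appendix.

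**Theorem 4.** *Suppose (6) holds, and let $\delta'\in(0,1)$. In $O(\kappa p^\omega\ln(\kappa/\delta'))$ operations one can compute a symmetric $X$ that satisfies $P(X)\le-m^*/2$ with probability at least $1-\delta'$.*

We combine this direction with the analytic step size of Tran-Dinh et al. (2015).

> **Algorithm 3** (*One stage by proximal-Newton steps*)
>
> Repeat:
>
> 1. Compute $W$ and apply the diagonal correction.
> 2. Compute $X$ by Theorem 4. If $-P(X)\le\varepsilon/256$, return $\Theta$.
> 3. Set $\Theta:=\Theta+X/(1+\|X\|_W)$.

**Theorem 5.** *Under Assumption A.1, run Algorithm 1 with $\eta=1/(2\sqrt p)$, using Algorithm 3 for the stages. With probability at least $1-\delta$, it finds an $\varepsilon$-solution of (2) within*

$$O\big(\chi\,p^{\omega+1/2}\Lambda^4\big)$$

*operations.*

### 3.2 A proximal row method

With classical multiplication, Theorem 5 gives the exponent $3.5$. We now lower it to $3$ by using row updates, which need no damping.

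**Greedy row steps.** Let $q(b)=b^TGb+\sum_j\psi_j(b_j)$, where $G\succeq0$, $G_{jj}\le2$, and each $\psi_j$ is simple. A *greedy step* minimizes

$$h_j(x):=2(Gb)_jx+2x^2+\psi_j(b_j+x)-\psi_j(b_j)$$

jointly over $j$ and $x$, and then adds $x$ to $b_j$. If $Gb$ is maintained, a step costs $O(p)$ operations.

**Lemma 6.** *Let $b$ result from $k\ge1$ greedy steps started at $0$. Then $q(b)\le0$. Moreover, for every vector $z$, every $t\in(0,1]$, and all weights $w_j\ge t$ with $\sum_jw_j\le k$,*

$$5q(b)\le t\sum_j\psi_j(z_j)+t^2z^TGz+4t^2\sum_j\frac{z_j^2}{w_j}.$$

**Choosing the row.** Let $L:=\lceil\log_2(2p)\rceil$ and $k_\ell:=\lceil6\kappa p\,2^{-\ell}\rceil$ for $0\le\ell\le L$. Let $b^{i,\ell}$ result from $k_\ell$ greedy steps on $q_i$. The corresponding row update lowers $F$ by

$$\Gamma_{i,\ell}:=\phi(u_i)-q_i(b^{i,\ell})\ge0.$$

**Lemma 7.** *Suppose $\|\Theta\|_1,\|\bar\Theta\|_1\le\kappa p$ and $W_{ii}\le2$ for all $i$. Then there are levels $\ell_i\in\{0,\dots,L\}$ such that*

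$$\sum_i2^{\ell_i}d_i\le6\kappa p\qquad\text{and}\qquad\sum_i2^{\ell_i}d_i\,\Gamma_{i,\ell_i}\ge\frac V{25}.$$

The factor $2^{\ell_i}$ measures how much row $i$ still has to grow, so the levels are unknown. The lemma says that a row of level $\ell$ should be examined $2^\ell$ times more often, but needs $2^\ell$ times fewer greedy steps. All levels therefore cost the same, and we can try them all.

> **Algorithm 4** (*One stage by row updates*)
>
> Repeat $\lceil350\kappa p\ln(4T\chi p/(\varepsilon\delta))\rceil$ times:
>
> 1. Apply the diagonal correction.
> 2. For each $\ell=0,\dots,L$, draw $2^\ell$ indices $i$ with probabilities $n_i/\operatorname{tr}N$. All draws are independent.
> 3. Compute $\Gamma_{i,\ell}$ for every draw, and perform the row update with the largest value.

**Theorem 8.** *Under Assumption A.1, run Algorithm 1 with $\eta=1/2$, using Algorithm 4 for the stages. With probability at least $1-\delta$, it finds an $\varepsilon$-solution of (2) within*

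$$O\big(\chi^2p^3\Lambda^3\big)$$

*operations, without fast matrix multiplication.*

*Proof.* Consider one iteration, after the correction. Call a draw $a=(i,\ell)$ *matched* if $\ell=\ell_i$, and let $\xi_a$ be the indicator of this event. By Lemma 7 and (6),

$$\mathbb E\sum_a\xi_a\le6,\qquad\mathbb E\sum_a\xi_a\Gamma_a\ge\frac V{50\kappa p}.$$

The largest $\Gamma_a$ is at least the average over the matched draws. Independence and Jensen's inequality give

$$\mathbb E\max_a\Gamma_a\ge\sum_a\mathbb E\,\frac{\xi_a\Gamma_a}{1+\sum_{a'\ne a}\xi_{a'}}\ge\frac17\,\mathbb E\sum_a\xi_a\Gamma_a\ge\frac V{350\kappa p}.$$

So each iteration multiplies the expected gap by at most $1-1/(350\kappa p)$. If the earlier stages succeeded, then $V_s\le\chi p$, and Markov's inequality shows that stage $s$ fails with probability at most $\delta/T$.

One iteration costs $O(p^2+\sum_\ell2^\ell k_\ell p)=O(\kappa p^2\ln p)$. There are $O(\kappa p\Lambda)$ iterations in each of $O(\Lambda)$ stages. The corrections add $O(\chi p^3)$ per stage. Lemma 2(b) completes the proof. ∎

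## 4. Concrete instances of the framework

### 4.1 The graphical lasso

**Corollary 9.** *For every correlation matrix $S$ and every $\rho\in(0,1]$, an $\varepsilon$-solution of (1) can be found with probability at least $1-\delta$ in $\widetilde O(p^{\omega+1/2}/\rho)$ operations. Without fast matrix multiplication, $\widetilde O(p^3/\rho^2)$ operations suffice. The same bounds hold when the diagonal is not penalized.*

*Proof.* Let $H:=\operatorname{tr}+g$, which is positively homogeneous. Since $t=1$ minimizes $F(t\Theta^*)$, we have $H(\Theta^*)=p$.

Multiplying the variable in (1) by $1+\rho$ gives the form (2), up to an additive constant, with $g_{ij}(t)=(S_{ij}t+\rho|t|)/(1+\rho)$. Because $\operatorname{tr}(S\Theta)\ge0$, we get $H(\Theta)\ge\frac\rho{1+\rho}\|\Theta\|_1$.

If the diagonal is not penalized, then $g_{ij}(t)=S_{ij}t+\rho|t|$. Using $|S_{ij}|\le1$,

$$H(\Theta)\ge\tfrac\rho2\operatorname{tr}(S\Theta)+\rho\|\Theta\|_{\rm off}\ge\tfrac\rho2\|\Theta\|_1.$$

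In both cases the sublevel sets are compact, and Assumption A.1 holds with $\chi=2/\rho$. ∎

### 4.2 Unpenalized likelihoods

Suppose the estimator exists and $\operatorname{tr}\Theta^*\le vp$ for a given $v$.

**Covariance selection** (Dempster, 1972). Take $\mathcal K_{ij}=\{S_{ij}\}$ on the edges of a graph of maximum degree $k$, and $\mathcal K_{ij}=\mathbb R$ elsewhere. Since $2|\Theta_{ij}|\le\Theta_{ii}+\Theta_{jj}$, we may take $\chi=(k+1)v$.

**Totally positive models** (Slawski and Hein, 2015). Take $\mathcal K_{ij}=[S_{ij},\infty)$, which forces $\Theta_{ij}\le0$. Since $\mathbf 1^T\Theta\mathbf 1\ge0$, we may take $\chi=2v$.

### 4.3 A lower bound

**Proposition 10.** *Fix $\rho\in(0,1)$, and let $p$ be a sufficiently large multiple of $3$. The integer product of two $0/1$ matrices of order $p/3$ can be computed from a $p^{-18}$-solution of one instance of (1), with $O(p^2)$ further operations.*

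Hence any polynomial improvement on the exponent $3$ in Theorem 8 must itself yield a subcubic multiplication algorithm.

## 5. Conclusions

The cost of solving the graphical lasso to high accuracy can be bounded through the average row norm of its solution, with no reference to the condition number. At fixed regularization, the cost is cubic with classical arithmetic and subcubic with fast matrix multiplication, up to logarithms.

We have not closed the gap between the cost of matrix multiplication and $p^{\omega+1/2}$. Our bounds count exact operations and do not address bit complexity. The constants are not optimized, and we report no numerical experiments.

## Appendix A. Technical proofs

### A.1 Proof of Lemma 2

In this subsection $F$ is the original objective. Put $R:=\chi p$ and $H:=\operatorname{tr}+g$.

**Basic estimates.** Minimizing over multiples of $\Theta^*$ gives $H(\Theta^*)=p$. Since $F(\mathbb I)=p$, the arithmetic–geometric mean inequality yields

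$$0\le p-F^*=\ln\det\Theta^*\le p\ln\chi.$$

Next, $H(X)\ge0$ for all $X\succeq0$. Otherwise $F(\mathbb I+tX)\le p+tH(X)$ would be unbounded below. Taking $X=(e_i\pm e_j)(e_i\pm e_j)^T$ gives $g_{ij}(t)\ge-|t|$. In particular, $\mathbb I$ minimizes $F_1$. We also have

$$F^*\le\inf F_\tau\le F^*+\tau R.$$

**Sublevel sets.** Suppose $\tau>0$ and

$$F_\tau(\Theta)\le\min\{p,\ F^*+4\tau R\}.\tag{9}$$

Since $\tau\|\Theta\|_{\rm off}\le F_\tau(\Theta)-F^*$,

$$\|\Theta\|_{\rm off}\le4R,\qquad\tau\|\Theta\|_{\rm off}\le p\ln\chi.\tag{10}$$

Moreover, $F^*\le F(\Theta/2)=F(\Theta)+p\ln2-H(\Theta)/2$, so $H(\Theta)\le2p\ln(2\chi)\le2R$. It follows that $\operatorname{tr}\Theta\le H(\Theta)+\|\Theta\|_{\rm off}\le6R$, and hence $\|\Theta\|_1\le10R$.

**Part (a).** The choice of $T$ and $\eta\le1/2$ give $\varepsilon/4\le\tau_sR$ for all $s\le T$. The values $F_{\tau_s}(\Theta^s)$ start at $p$ and do not increase. Therefore

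$$F_{\tau_s}(\Theta^{s-1})\le F_{\tau_{s-1}}(\Theta^{s-1})\le\min\{p,\ F^*+2\tau_{s-1}R\}.$$

Since $\tau_{s-1}\le2\tau_s$, inequality (9) holds with $\tau=\tau_s$ on the sublevel set of $\Theta^{s-1}$. This set is thus bounded. It is also closed, so a minimizer exists. Finally, $V_s\le p-F^*\le R$.

**Part (b).** We have $F(\Theta^T)\le F^*+\tau_TR+\varepsilon/4\le F^*+\varepsilon$.

For the sum of the gaps, combine

$$F_{\tau_{s-1}}(\Theta^{s-1})\le F_{\tau_{s-1}}(\Theta^s)+\varepsilon/4\qquad\text{and}\qquad F_{\tau_{s-1}}=F_{\tau_s}+\eta\tau_{s-1}\|\cdot\|_{\rm off}$$

with the accuracy of $\Theta^s$. This gives

$$V_s\le\varepsilon/2+\eta\tau_{s-1}\big(\|\Theta^s\|_{\rm off}-\|\Theta^{s-1}\|_{\rm off}\big).$$

Let $a_s:=\tau_s\|\Theta^s\|_{\rm off}$, which lies in $[0,p\ln\chi]$ by (10). Since $\tau_{s-1}\le(1+2\eta)\tau_s$,

$$V_s\le1+\eta(a_s-a_{s-1})+2\eta^2p\ln\chi.$$

Summing gives $\sum_sV_s\le T+(\eta+2\eta^2T)p\ln\chi$. Finally, $1-\eta T\le\tau_T\le1/2$, so $\eta\le2\eta^2T$. ∎

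### A.2 Proofs for the proximal-Newton method

**Proof of Lemma 3.** We use induction on $n$. The function in Step 2 has the form (8), with matrices $A_{\mathcal{II}}$ and $B_{\mathcal{JJ}}$.

Let $Y^*$ minimize $Q$. At the current $Y$, put $\Delta:=Y^*-Y$, $v:=Q(Y)-Q(Y^*)$ and $e:=\operatorname{tr}(A\Delta B\Delta^T)$. Define

$$c_{ab}:=(AYB)_{ab}\Delta_{ab}+\psi_{ab}(Y^*_{ab})-\psi_{ab}(Y_{ab}).$$

Expanding $Q(Y+\Delta)$ shows that $\sum_{a,b}c_{ab}=-v-e/2$.

Let $\Pi_{\mathcal I}$ and $\Pi_{\mathcal J}$ be the coordinate projections. Consider the trial point $Z:=\frac14\Pi_{\mathcal I}\Delta\Pi_{\mathcal J}$. By convexity of the $\psi_{ab}$,

$$Q(Y+Z)-Q(Y)\le\frac14\sum_{a\in\mathcal I,\,b\in\mathcal J}c_{ab}+\frac1{32}\operatorname{tr}\big(\Pi_{\mathcal I}A\Pi_{\mathcal I}\,\Delta\,\Pi_{\mathcal J}B\Pi_{\mathcal J}\,\Delta^T\big).\tag{11}$$

Let $\pi\le1/r$ be the probability that two given distinct indices both lie in $\mathcal I$. Since $A$ is balanced,

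$$\mathbb E\,\Pi_{\mathcal I}A\Pi_{\mathcal I}=\pi A+(1/r-\pi)\operatorname{diag}(A)\preceq(2/r)A.$$

The same holds for $B$. By independence of $\mathcal I$ and $\mathcal J$, the expectation of (11) is at most

$$\frac1{r^2}\Big[-\frac v4-\frac e8+\frac e8\Big]=-\frac v{4r^2}.$$

By induction, the recursive call obtains at least half of the best decrease on its block, in conditional expectation. Each repetition therefore multiplies the expected gap by at most $1-1/(8r^2)$. After $6r^2$ repetitions the factor is at most $\exp(-3/4)<1/2$.

The cost satisfies $\mathcal T(n)\le6r^2\mathcal T(n/r)+O(n^\omega)$. Since $6r^2<r^\omega$, we get $\mathcal T(n)=O(n^\omega)$. ∎

**Proof of Theorem 4.** Increase $n_1$ until $n:=\sum_in_i$ is a power of $r$. Then $n\le2rp$, and $W\succeq(\kappa N)^{-1}$ still holds. Define

$$A:=W+2N^{-1},\qquad\text{so that}\qquad W\preceq A\preceq3\kappa W.$$

*Step 1: subproblems in the metric $A$.* Consider

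$$Q(X)=\tfrac12\|X\|_A^2+\sum_{i,j}\psi_{ij}(X_{ij})$$

with arbitrary simple functions $\psi_{ij}$. Make $n_i$ copies of each index $i$. Let $C\in\{0,1\}^{p\times n}$ have $C_{ia}=1$ exactly when $a$ is a copy of $i$, so that $CC^T=N$.

The matrix $\widehat A:=C^TWC+2\mathbb I$ is balanced, because $\widehat A\succeq2\mathbb I$ and $\widehat A_{aa}\le4$. Define

$$\widehat Q(Y):=\tfrac12\|Y\|_{\widehat A}^2+\sum_{a,b}\frac{\psi_{ij}(n_in_jY_{ab})}{n_in_j},$$

where $a$ is a copy of $i$ and $b$ is a copy of $j$.

The matrix $C^TN^{-1}C$ is an orthogonal projection, so $C^TAC\preceq\widehat A$. Together with Jensen's inequality, this gives

$$Q(CYC^T)\le\widehat Q(Y).$$

Conversely, $N^{-1}C\widehat AC^TN^{-1}=A$, and so

$$\widehat Q(C^TN^{-1}XN^{-1}C)=Q(X).$$

The two functions thus have the same minimum.

Run Algorithm 2 on $\widehat Q$ repeatedly, each time recentered at the last output. Every run halves the expected gap. By Markov's inequality, $O(p^\omega\ln(1/(\sigma\delta'')))$ operations give a point $X=CYC^T$ with

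$$Q(X)-\min Q\le\sigma\,(Q(0)-\min Q),\tag{12}$$

except with probability $\delta''$.

*Step 2: acceleration.* In the norm $\|\cdot\|_A$, the function $\frac12\|X\|_W^2$ is $1$-smooth and $\gamma$-strongly convex, with $\gamma:=(3\kappa)^{-2}$. A proximal-gradient step for $P$ at $Y$ minimizes

$$P_Y(X):=P(X)+\tfrac12\|X-Y\|_A^2-\tfrac12\|X-Y\|_W^2.$$

Up to a constant, $P_Y$ has the form treated in Step 1. It can be set up in $O(p^\omega)$ operations.

Start from $X^0=Y^0=0$. Let $X^k$ minimize $P_{Y^{k-1}}$ up to an additive error $\zeta$, and set

$$Y^k:=X^k+\frac{1-\sqrt\gamma}{1+\sqrt\gamma}\,(X^k-X^{k-1}).$$

Put $\beta:=1-\sqrt\gamma$. Proposition 4 of Schmidt, Le Roux and Bach (2011), with exact gradients and Lipschitz constant $1$, states that

$$P(X^k)+m^*\le\beta^k\Big(\sqrt{2m^*}+2\sqrt{\zeta/\gamma}\sum_{i=1}^k\beta^{-i/2}+\Big(\zeta\sum_{i=1}^k\beta^{-i}\Big)^{1/2}\Big)^2.$$

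Consequently,

$$\sqrt{P(X^k)+m^*}\le\beta^{k/2}\sqrt{2m^*}+3k\sqrt{\zeta/\gamma}.$$

Take $K:=\lceil4/\sqrt\gamma\rceil$ and $\zeta:=\gamma m^*/(36K^2)$. Then $P(X^k)+m^*\le4m^*$ for all $k\le K$, and

$$P(X^K)+m^*\le\big(\sqrt2\exp(-2)+\tfrac12\big)^2m^*\le m^*/2.$$

*Step 3: reaching the accuracy $\zeta$ without knowing $m^*$.* Suppose the first $k$ steps were accurate enough. Strong convexity then places $X^0=0,X^1,\dots,X^k$ within $\|\cdot\|_A$-distance $\sqrt{8m^*/\gamma}$ of the minimizer of $P$. Hence $\|Y^k\|_A^2=O(m^*/\gamma)$. Since $P_Y\ge P$,

$$P_{Y^k}(0)-\min P_{Y^k}\le m^*+\tfrac12\|Y^k\|_A^2=O(m^*/\gamma).$$

So (12) makes the next step accurate enough when $\sigma$ is a small absolute constant times $\gamma^2/K^2$. We take $\delta''=\delta'/K$ and symmetrize $X^K$. Since $K=O(\kappa)$, the stated cost follows. ∎

**Proof of Theorem 5.** Suppose first that all calls to Theorem 4 succeed. Consider one step, and put $m:=-P(X)\ge m^*/2$.

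*The model decrease controls the gap.* Let $\Delta:=\bar\Theta-\Theta$, $\mu:=\|\Delta\|_W$ and $t:=1/(2(1+\mu))$. By (3), convexity of $\Psi$, and (4),

$$P(t\Delta)\le-t\big(V+\mathcal B(\Delta)\big)+\frac{t^2\mu^2}2\le-\frac V{2(1+\mu)}-\frac{\mu^2}{8(1+\mu)^2}.$$

This is at most $-V/4$ if $\mu\le1$, and at most $-1/32$ otherwise. Hence

$$m\ge\min\{V,1\}/64.\tag{13}$$

In particular, the stopping test implies $V\le\varepsilon/4$.

*The step realizes the model decrease.* Let $\lambda:=\|X\|_W$ and $\alpha:=1/(1+\lambda)$, so that $1-\alpha\lambda=\alpha$. By (3) and (4),

$$F(\Theta+\alpha X)-F(\Theta)\le\alpha\Big(-m-\frac{\lambda^2}2\Big)+\frac{\alpha^2\lambda^2}{2(1-\alpha\lambda)}=-\alpha m.$$

Let $X^*$ minimize $P$. Strong convexity gives $\|X-X^*\|_W^2\le2(m^*-m)\le2m$ and $\|X^*\|_W^2\le2m^*\le4m$. Thus $\lambda\le4\sqrt m$, and $F$ decreases by at least $\min\{m,1\}/5$.

*Counting.* By (13), each step lowers the gap by at least $\min\{V,1\}/320$. A step is taken only if $m>\varepsilon/256$, which forces $V\ge\varepsilon/1280$. Stage $s$ therefore has $O(V_s+\Lambda)$ steps.

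For $\eta=1/(2\sqrt p)$ we have $T=O(\sqrt p\,\Lambda)$, and Lemma 2(b) gives $\sum_sV_s=O(T\Lambda)$. So there are $O(\sqrt p\,\Lambda^2)$ steps in total, and the corrections cost $O(p^{5/2}\Lambda^2)$.

By Lemma 2(a), at most $O(T(\chi p+\Lambda))$ calls occur up to the first failure. Let $\delta'$ be $\delta$ divided by this bound. Then all calls succeed with probability at least $1-\delta$, and each step costs $O(\chi p^\omega\Lambda)$. This is within the stated bound. ∎

### A.3 Proofs for the row method

**Proof of Lemma 6.** Write the right-hand side of the claim as $-U$. We may assume it is finite. Let $\gamma_s$ be minus the minimum found in step $s$, let $x_s$ be the increment, and let $J_s$ be the value of $-q$ after $s$ steps.

Each $h_j$ is $4$-strongly convex and vanishes at $0$, so $\gamma_s\ge2x_s^2$. Since $G_{jj}\le2$, step $s$ lowers $q$ by at least $\gamma_s$. In particular $J_s$ is nonnegative and nondecreasing.

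Let $b$ be the iterate after $s<k$ steps. Let $\nu_j$ count the steps so far on coordinate $j$, and put $m_j:=w_j+\nu_j$. Then $\sum_jm_j\le2k$, and the Cauchy–Schwarz inequality gives

$$\sum_j\frac{b_j^2}{m_j}\le\sum_{s'\le s}x_{s'}^2\le\frac{J_s}2.\tag{14}$$

Consider the trial increments $y_j:=(tz_j-b_j)/m_j$. We claim that

$$m_j\big[\psi_j(b_j+y_j)-\psi_j(b_j)\big]\le t\psi_j(z_j)-\psi_j(b_j).$$

If $\nu_j=0$, then $b_j=0$ and $t/m_j\le1$, so the claim follows from convexity between $0$ and $z_j$. If $\nu_j\ge1$, then $m_j\ge1$. In that case we use convexity between $b_j$ and $tz_j$, together with $\psi_j(tz_j)\le t\psi_j(z_j)$.

We also have $2b^TG(tz-b)\le t^2z^TGz-b^TGb$ and $(tz_j-b_j)^2\le2t^2z_j^2+2b_j^2$. With (14), these bounds give

$$-2k\gamma_{s+1}\le\sum_jm_jh_j(y_j)\le-U-q(b)+4\sum_j\frac{b_j^2}{m_j}\le-U+3J_s\le-U+3J_k.$$

Summing over $s=0,\dots,k-1$ yields $2J_k\ge U-3J_k$, which is the claim. ∎

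**Proof of Lemma 7.** Let $\ell_i\ge0$ be the least integer such that

$$\bar d_i:=2^{\ell_i}d_i\ge\|\Theta_i\|_1+\|\bar\Theta_i\|_1.$$

Since $d_i\ge\kappa$, we have $\ell_i\le L$. Minimality gives $\bar d_i\le d_i+2(\|\Theta_i\|_1+\|\bar\Theta_i\|_1)$, so $\sum_i\bar d_i\le6\kappa p$. By diagonal dominance, $\bar D:=\operatorname{diag}(\bar d_i)\succeq\Theta+\bar\Theta$.

*Second-order terms.* Put $\Delta:=\bar\Theta-\Theta$ and

$$E:=\sum_i\frac{\Delta_i^TW\Delta_i}{\bar d_i}=\operatorname{tr}(\Delta W\Delta\bar D^{-1}).$$

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $W\bar\Theta$. Simultaneous diagonalization of $\Theta$ and $\bar\Theta$, followed by (5), gives

$$E\le\operatorname{tr}\big(\Delta W\Delta(\Theta+\bar\Theta)^{-1}\big)=\sum_k\frac{(\lambda_k-1)^2}{1+\lambda_k}\le2\sum_k\phi(\lambda_k)=2\mathcal B(\Delta).\tag{15}$$

Since $W\succeq D^{-1}$, we also have

$$\sum_{i,j}\frac{\Delta_{ij}^2}{d_i\bar d_j}=\sum_j\frac{\Delta_j^TD^{-1}\Delta_j}{\bar d_j}\le E.\tag{16}$$

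Only one of the two indices in (16) carries an unknown weight. This is what allows fewer greedy steps at higher levels.

*First-order terms.* Let $c_i:=\sum_{j\ne i}\psi_{ij}(\Delta_{ij})$. Using $u_iW_{ii}=1$ and (3),

$$\frac12\sum_ic_i=g(\bar\Theta)-g(\Theta)+\operatorname{tr}\Delta-\sum_iu_i(W\Delta)_{ii}=-V-\mathcal B(\Delta)+\sum_i(1-u_i)(W\Delta)_{ii}.$$

The Cauchy–Schwarz inequality gives $(W\Delta)_{ii}^2\le\Delta_i^TW\Delta_i/u_i$. Therefore

$$(1-u_i)(W\Delta)_{ii}\le\bar d_i\,\frac{(1-u_i)^2}{u_i}+\frac{\Delta_i^TW\Delta_i}{4\bar d_i}.$$

Since $u_i\ge1/2$, inequality (5) gives $(1-u_i)^2/u_i\le6\phi(u_i)$. Together with (15), this yields

$$\sum_ic_i\le-2V-\frac E2+12\sum_i\bar d_i\,\phi(u_i).\tag{17}$$

*Combining the estimates.* Apply Lemma 6 to $q_i$ with $k=k_{\ell_i}$ and

$$z_j=\Delta_{ij},\qquad w_j=\frac{d_i\bar d_j}{\bar d_i}\quad(j\ne i),\qquad t=\frac1{10\bar d_i}.$$

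Its hypotheses hold because $d_i,\bar d_j\ge1$ and $\sum_jw_j\le6\kappa p\,2^{-\ell_i}$. Since $G^ie_i=0$ and $G^i\preceq W$, we have $z^TG^iz\le\Delta_i^TW\Delta_i$. Multiplying the conclusion of Lemma 6 by $\bar d_i$ gives

$$5\bar d_i\,q_i(b^{i,\ell_i})\le\frac{c_i}{10}+\frac{\Delta_i^TW\Delta_i}{100\,\bar d_i}+\frac4{100}\sum_j\frac{\Delta_{ij}^2}{d_i\bar d_j}.$$

Sum over $i$ and use (16) and (17). The terms in $E$ cancel, leaving

$$5\sum_i\bar d_i\,q_i(b^{i,\ell_i})\le-\frac V5+\frac65\sum_i\bar d_i\,\phi(u_i).$$

As $\phi\ge0$, we conclude that $\sum_i\bar d_i\,\Gamma_{i,\ell_i}\ge V/25$. ∎

### A.4 Proof of Proposition 10

Let $M_1,M_2$ be the two factors, and put

$$M:=\begin{pmatrix}0&M_1&0\\M_1^T&0&M_2\\0&M_2^T&0\end{pmatrix},\qquad S:=\Big(1-\rho-\frac1p\Big)\mathbb I+\Big(\rho+\frac1p\Big)\mathbf 1\mathbf 1^T+p^{-4}M.$$

The spectral norm of $p^{-4}M$ is at most $p^{-3}$, so $S$ is a correlation matrix for large $p$. Let $Z:=2\mathbb I-\mathbf 1\mathbf 1^T$ and $c:=1+\rho-1/p$, which lies in $[1,2]$ for large $p$. Then

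$$S+\rho Z=c\,\mathbb I+\mathbf 1\mathbf 1^T/p+p^{-4}M.$$

The off-diagonal entries of $\Theta^*:=(S+\rho Z)^{-1}$ equal $-1/(pc(c+1))+O(p^{-3})$, and so are negative. Hence $Z$ is the sign matrix of $\Theta^*$, and $\Theta^*$ solves (1).

The eigenvalues of $S+\rho Z$ lie in $[1/2,4]$. By the optimality condition and the lower bound in (4), a $p^{-18}$-solution $\Theta$ satisfies $\|\Theta-\Theta^*\|_F=O(p^{-9})$. The Sherman–Morrison formula and the Neumann series give, in spectral norm,

$$\Theta+\frac{\Theta\mathbf 1\mathbf 1^T\Theta}{p-\mathbf 1^T\Theta\mathbf 1}=\Big(\Theta^{-1}-\frac{\mathbf 1\mathbf 1^T}p\Big)^{-1}=\frac{\mathbb I}c-\frac M{c^2p^4}+\frac{M^2}{c^3p^8}+O(p^{-9}).$$

The left-hand side costs $O(p^2)$ operations. Its upper right block, multiplied by $c^3p^8$, equals $M_1M_2+O(1/p)$. Rounding recovers the product. ∎
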